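# Saturation, Mixing and Coupling Times of Convex Stochastic Gradient Descent Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) with a constant stepsize stops improving once its iterates become stationary. Li and Xie proposed to detect this moment by watching two runs that share their data. Such a test is useful only if the runs merge soon after stationarity sets in, and for a general Markov chain they need not merge at all. We prove that for convex SGD they do. If the mean-square error settles at its noise floor $R^2$ within $T$ steps, then the expected squared distance between the runs at step $k\ge T$ is at most $16R^2T/k$, plus a term proportional to the settling tolerance. The bound is dimension-free, allows state-dependent noise, and needs no strong convexity. Consequently, on every instance, the times to error saturation, to Wasserstein mixing and to coupling, each taken over all starting points, agree up to a change of accuracy and factors that depend only on the accuracy. The rate $T/k$ is sharp. At threshold $\beta$, the worst-case delay of the diagnostic is $\Theta(1/\beta)$ mixing times, even for strongly convex objectives with bounded additive noise.

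## 1 Introduction

Stochastic Gradient Descent (SGD) minimizes a function $f:\mathbb R^d\to\mathbb R$ from noisy evaluations of its gradient (Robbins and Monro 1951). With a constant stepsize $\gamma>0$, the recursion is

$$\theta_{k+1}=\theta_k-\gamma\nabla f_k(\theta_k),\tag{1}$$

where $\nabla f_k$ is an unbiased estimate of $\nabla f$. The iterates form a Markov chain. After a transient phase its law is close to a stationary law $\pi_\gamma$, and its error stays at a noise floor (Dieuleveut, Durmus, and Bach 2020). This is the moment to reduce the stepsize, and a convergence diagnostic is a rule for recognizing it.

The first diagnostics used inner products of consecutive gradients (Pflug 1983; Chee and Toulis 2018). Pesme, Dieuleveut, and Flammarion (2020) showed that this statistic is too noisy, and proposed to wait until the distance from the starting point levels off. Li and Xie (2024) instead run two copies of (1) on the same data. They reduce the stepsize when the difference $D_k$ of the copies satisfies $\|D_k\|^2<\beta\|D_0\|^2$. In their experiments, the copies merge just as the error curve flattens.

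Three events are thus used interchangeably: the error *saturates*, the chain *mixes*, and two runs *couple*. Coupling of all pairs implies mixing, and mixing implies saturation. The converse implications decide whether the diagnostic is on time. For $\mu$-strongly convex, $L$-smooth problems, Li and Xie bound the squared distance to stationarity by a multiple of their expected ratio raised to the power $\mu/(4L)$. That result concerns early alarms. Against late alarms they have only the contraction time $1/(\gamma\mu)$, which may be far longer than the mixing time of the problem at hand. Without strong convexity, Zhang, Mao, and Mukherjee (2026) obtain contraction rates under explicit conditions on flatness, tails and noise. Hermer, Luke, and Sturm (2022) prove convergence in law for random averaged maps. These results do not compare the coupling time of an instance with its own mixing time.

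Coupling diagnostics for Markov chain Monte Carlo likewise bound the distance to stationarity by a coupled distance (Johnson 1996; Sixta, Rosenthal, and Brown 2023). The converse fails in general (Burdzy and Kendall 2000; Kumar and Ramesh 2001). The closest converses we know rely on an order on the state space. Monotone finite chains couple within a logarithmic factor of their mixing time (Propp and Wilson 1996), and mixing implies weak synchronization for a large class of order-preserving systems (Flandoli, Gess, and Scheutzow 2017). Sixta and Rosenthal (2026) give conditions under which shared noise is coordinatewise optimal. SGD in two or more dimensions generally preserves no order.

In this paper, we show that convexity can take the place of an order, and we determine the resulting delay up to a constant. First, we prove an inequality that bounds the coupled distance by mean-square errors alone (Theorem 1). Second, we deduce that the saturation, mixing and coupling times are equivalent (Theorem 2). In particular, convergence of one scalar moment from all starting points forces convergence of the whole law on the same time scale. Third, we prove an exponential tail bound for the alarm time of a single pair of runs (Theorem 3). Lastly, we show that the delay is sharp, both in the threshold and in the initial separation (Theorem 4). For this we prove that convex SGD with additive noise can simulate the noisy iteration of any 1-Lipschitz map on a compact convex set.

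## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The run of (1) started at $x$ is $\theta_k^x$, and its law is $P_\gamma^k(x,\cdot)$. All runs use the same fields $\nabla f_k$. For a pair of starting points we put $D_k=\theta_k^x-\theta_k^y$. Errors are measured from a minimizer $\theta^\star$ of $f$, although any fixed point of $\mathbb R^d$ would do in Theorems 1–3.

**Assumption 1 (Unbiased gradients).** The fields $\nabla f_k$ are i.i.d. and jointly measurable. For every $\theta$, the vector $\nabla f_k(\theta)$ is square integrable with mean $\nabla f(\theta)$.

**Assumption 2 (Co-coercivity).** We have $\gamma\le 2/L$, and for all $x,y$,
$$\mathbb E\|\nabla f_k(x)-\nabla f_k(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$

This inequality holds whenever each $f_k$ is convex and $L$-smooth. Expanding the square shows that one step of (1) is nonexpansive in mean square. Hence, if $\Phi$ is a composition of consecutive steps and the square-integrable pair $(Z,Z')$ is independent of those steps, then

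$$\|\Phi Z-\Phi Z'\|_{L^2}\le\|Z-Z'\|_{L^2}.\tag{2}$$

In particular, $\mathbb E\|D_k\|^2$ is nonincreasing in $k$.

**Assumption 3 (Stationary law).** The chain has a stationary law $\pi_\gamma$ with a finite second moment.

The setting of Li and Xie (2024) satisfies all three assumptions. It also requires strong convexity, which we do not.

**Three notions of stationarity.** Define the error, the noise floor and the initial scale by
$$e_k(x)=\|\theta_k^x-\theta^\star\|_{L^2},\qquad R^2=\mathbb E_{\theta\sim\pi_\gamma}\|\theta-\theta^\star\|^2,\qquad w(x)=\big(R^2+\|x-\theta^\star\|^2\big)^{1/2}.$$
Put $w(x,y)=\max\{w(x),w(y)\}$, and let $W_2$ be the Wasserstein distance of order two. Each time below is the least integer $T\ge1$ for which the inequality holds for all $x,y$, and is infinite if there is no such integer:

$$
\begin{aligned}
T_{\rm sat}(\epsilon):&\qquad |e_T(x)-R|\le\epsilon\,w(x),\\
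T_{\rm mix}(\epsilon):&\qquad W_2\big(P^T_\gamma(x,\cdot),\pi_\gamma\big)\le\epsilon\,w(x),\\
T_{\rm cpl}(\epsilon):&\qquad \|\theta_T^x-\theta_T^y\|_{L^2}\le\epsilon\,w(x,y).
\end{aligned}
$$

The first two times depend only on the laws of single runs. The third depends on the joint law of two runs.

## 3 Saturation Forces Coupling

We start with quadratics, where saturation and coupling are linked by an identity, and then treat the general case.

### Quadratic Setting

**Proposition 1.** *Under Assumptions 1–3, let $f(\theta)=\frac12\theta^\top H\theta$ with $H\succ0$, and suppose that the gradient noise does not depend on $\theta$. If $Y\sim\pi_\gamma$ is independent of the noise, then*
$$\mathbb E\|\theta_k^Y-\theta_k^0\|^2=R^2-e_k(0)^2 .$$

*Proof.* We have $\theta_k^Y=(I-\gamma H)^kY+\theta_k^0$. The two summands are independent and the second is centered. Since $\theta_k^Y\sim\pi_\gamma$, taking second moments gives the claim. ∎

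This standard identity relies on splitting an iterate into an initial part and a noise part. For a nonlinear gradient there is no such splitting.

### General Convex Setting

The idea is to start a third run from the midpoint of the first two. Suppose both runs are at the noise floor but are far apart. Their midpoint is then below the noise floor. If the two runs do not approach each other, (2) forces the third run to stay near their midpoint. So the third run also stays below the noise floor, which saturation forbids.

That a nonexpansive map nearly preserves the midpoint of a pair whose distance it nearly preserves is classical in fixed point theory (Zarantonello 1971; Bruck 1979). We apply this fact in $L^2$ and play it against the noise floor.

**Lemma 1.** *Let $X,Y,Z$ be vectors in a Hilbert space with $\|X\|,\|Y\|\le\bar r$, $\|Z\|\ge r$, and $\|Z-X\|^2,\|Z-Y\|^2\le c$. Then $c'=\frac14\|X-Y\|^2$ satisfies $c'\le\min\{c,\bar r^2\}$ and*
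$$r\le\sqrt{\bar r^2-c'}+\sqrt{c-c'}.$$

*Proof.* Let $M=(X+Y)/2$. For every vector $V$,
$$\|V-M\|^2=\tfrac12\|V-X\|^2+\tfrac12\|V-Y\|^2-c'.$$
Taking $V=0$ gives $\|M\|^2\le\bar r^2-c'$. Taking $V=Z$ gives $\|Z-M\|^2\le c-c'$. Now apply the triangle inequality. ∎

Fix a block length $T$, and let $\Phi_i$ be the composition of steps $iT,\dots,(i+1)T-1$. Write
$$X_i=\theta^x_{iT},\qquad Y_i=\theta^y_{iT},\qquad Z_{i+1}=\Phi_i\Big(\frac{X_i+Y_i}2\Big).$$

**Theorem 1 (General convex).** *Suppose Assumptions 1 and 2 hold. Let $j\ge1$ and $0\le r\le\bar r$ satisfy*
$$\|X_i-\theta^\star\|_{L^2}\le\bar r,\qquad\|Y_i-\theta^\star\|_{L^2}\le\bar r,\qquad\|Z_i-\theta^\star\|_{L^2}\ge r\qquad(1\le i\le j).\tag{3}$$
*Then*
$$\mathbb E\|D_{jT}\|^2\le 4(\bar r^2-r^2)+\frac{16\,r^2}{j+3}.$$

The choice $r=\inf_z e_T(z)$ is always allowed. With this choice, the bound involves only the error curves of single runs.

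*Proof.* Put $c_i=\frac14\mathbb E\|X_i-Y_i\|^2$ and $g=\bar r^2-r^2$. By (2), the squared $L^2$ distances from $Z_{i+1}$ to $X_{i+1}$ and to $Y_{i+1}$ are at most $c_i$. Apply Lemma 1 in $L^2$, with the origin at $\theta^\star$. For $0\le i<j$ it gives $c_{i+1}\le\min\{c_i,\bar r^2\}$ and
$$r\le\sqrt{\bar r^2-c_{i+1}}+\sqrt{c_i-c_{i+1}}.\tag{4}$$

If $c_j\le g$, we are done. This covers the case $r=0$. Otherwise put $v_i=(c_i-g)/r^2$, so that $1\ge v_1\ge\dots\ge v_j>0$. For $1\le i<j$, inequality (4) gives
$$v_i\ge v_{i+1}+\big(1-\sqrt{1-v_{i+1}}\big)^2=2-2\sqrt{1-v_{i+1}}.$$
Rearranging and squaring yields $v_{i+1}\le v_i-v_i^2/4$. Hence $1/v_{i+1}\ge1/v_i+1/4$, and therefore $v_j\le4/(j+3)$. Since $\mathbb E\|D_{jT}\|^2=4(g+r^2v_j)$, the claim follows. ∎

**Theorem 2 (Equivalence).** *Suppose Assumptions 1–3 hold. For $0<\epsilon\le1/4$, integers $j\ge1$ and $k\ge jT_{\rm sat}(\epsilon)$, and all $x,y$,*
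$$\mathbb E\|D_k\|^2\le\frac{16R^2}{j+3}+32\,\epsilon\,w(x,y)^2.\tag{5}$$
*Consequently, for every $\epsilon\in(0,1]$,*
$$T_{\rm sat}(2\epsilon)\le T_{\rm mix}(2\epsilon)\le T_{\rm cpl}(\epsilon)\le\frac{32}{\epsilon^2}\,T_{\rm sat}\Big(\frac{\epsilon^2}{64}\Big).\tag{6}$$

*Proof.* Translate so that $\theta^\star=0$. Put $T=T_{\rm sat}(\epsilon)$ and $\rho=w(x,y)\ge R$. If $Z$ is independent of $\Phi_i$, then $\|\Phi_iZ\|_{L^2}=\|e_T(Z)\|_{L^2}$. The triangle inequality in $L^2$ gives
$$\big|\,\|\Phi_iZ\|_{L^2}-R\,\big|\le\epsilon\big(R^2+\|Z\|_{L^2}^2\big)^{1/2}.\tag{7}$$

When $\|Z\|_{L^2}\le3\rho/2$, the right side is at most $2\epsilon\rho$, and so $\|\Phi_iZ\|_{L^2}\le3\rho/2$. By induction, all $X_i$ and $Y_i$ have $L^2$ norm at most $3\rho/2$. The same then holds for their midpoints. Thus (3) holds with
$$r=\max\{R-2\epsilon\rho,0\},\qquad\bar r=R+2\epsilon\rho.$$
If $r>0$, then $\bar r^2-r^2=8\epsilon\rho R$. If $r=0$, then $\bar r^2\le16\epsilon^2\rho^2$. In both cases $\bar r^2-r^2\le8\epsilon\rho^2$, and Theorem 1 gives (5).

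The last inequality in (6) follows from (5) with tolerance $\epsilon^2/64$ and $j=\lfloor32/\epsilon^2\rfloor$. The first follows from the triangle inequality for $W_2$, since $e_T(x)$ and $R$ are the distances of $P^T_\gamma(x,\cdot)$ and $\pi_\gamma$ from the point mass at $\theta^\star$. For the middle one, let $T=T_{\rm cpl}(\epsilon)$ and draw $Y\sim\pi_\gamma$ independently of the noise. Then
$$W_2^2\big(P_\gamma^T(x,\cdot),\pi_\gamma\big)\le\mathbb E\|\theta^x_T-\theta^Y_T\|^2\le\epsilon^2\big(w(x)^2+R^2\big)\le2\epsilon^2w(x)^2.\qquad∎$$

**A single pair of runs.** The diagnostic of Li and Xie observes one realization and raises an alarm at
$$\tau_\beta=\min\{k:\|D_k\|^2<\beta\|D_0\|^2\}.$$

**Theorem 3 (Alarm time).** *Suppose Assumptions 1–3 hold, $R>0$, $x\ne y$ and $\beta\in(0,1)$. Put*
$$\delta=\min\Big\{1,\frac{\beta\|D_0\|^2}{R^2}\Big\},\qquad m=\Big\lfloor\frac{1152}\delta\Big\rfloor\,T_{\rm sat}\Big(\frac{\delta}{2304}\Big).$$
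*If $m<\infty$, then for every integer $i\ge0$,*
$$\mathbb P(\tau_\beta>im)\le2^{-i}\,\frac{w(x,y)}R .$$

*Proof.* Let $\epsilon=\delta/2304$. Take any pair $x',y'$, and put $\rho=w(x',y')$ and $\rho'=w(\theta_m^{x'},\theta_m^{y'})$. Let $E$ be the event $\|\theta^{x'}_m-\theta^{y'}_m\|^2\ge\delta R^2$. By (5), the expected squared distance at time $m$ is at most $\delta\rho^2/36$. Markov's inequality gives $\mathbb P(E)^{1/2}\le\min\{1,\rho/(6R)\}$.

By (7), each block satisfies $\|w(\Phi Z)\|_{L^2}\le\sqrt2R+\epsilon\|w(Z)\|_{L^2}$. Iterating this for both runs gives
$$\|\rho'\|_{L^2}\le\sqrt2\Big(\frac{\sqrt2R}{1-\epsilon}+\epsilon\rho\Big)\le2.1R+0.01\rho.$$
The Cauchy–Schwarz inequality now yields $\mathbb E[\rho'\mathbf 1_E]\le0.35\rho+0.01\rho\le\rho/2$.

On $\{\tau_\beta>im\}$ we have $\|D_k\|^2\ge\delta R^2$ for all $k\le im$. The Markov property of the pair therefore gives
$$\mathbb E\big[w(\theta^x_{im},\theta^y_{im})\,\mathbf 1\{\tau_\beta>im\}\big]\le2^{-i}w(x,y).$$
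The claim follows because $w\ge R$. ∎

**Dependent data and nonconvex losses.** The proof of Theorem 1 uses only (3) and the nonexpansiveness of each block on the three runs. If every $f_k$ is convex and $L$-smooth, every step is nonexpansive pathwise. Theorem 1, under hypothesis (3), then holds for Markovian or shuffled data, for varying stepsizes at most $2/L$, and with convex projection or proximal steps. It also survives a small amount of expansion.

**Proposition 2.** *Suppose (3) holds. Instead of Assumptions 1 and 2, suppose that each $\Phi_i$ multiplies the squared $L^2$ distances from $(X_i+Y_i)/2$ to $X_i$ and to $Y_i$ by at most $1+\lambda$, where $\lambda\in[0,1]$. Then*
$$\mathbb E\|D_{jT}\|^2\le\max\Big\{8(\bar r^2-r^2)+128\lambda r^2,\ \frac{264\,r^2}{j}\Big\}.$$

The proof is in Appendix A. If $-\kappa I\preceq\nabla^2f_k\preceq LI$ and $\gamma\le1/L$, we may take $1+\lambda=(1+\gamma\kappa)^{2T}$. So when $\gamma\kappa T$ is small, negative curvature adds only $O(\gamma\kappa T\,r^2)$ to the bound.

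## 4 Worst-Case Study

For quadratics, the coupled distance decays exponentially at the mixing rate. One might therefore expect the rate $1/j$ in Theorem 1 to be an artifact of the proof. We show that it is the true worst-case rate.

### 4.1 Setup

Fix $L>0$ and $\gamma\in(0,1/L]$. An *additive instance* consists of an $L$-smooth, strongly convex $f$ and gradients $\nabla f_k=\nabla f+\xi_k$, where the $\xi_k$ are i.i.d., bounded and centered. Such instances satisfy our assumptions, as well as Assumptions 1–4 of Li and Xie. On them, $\|D_k\|$ is nonincreasing pathwise.

We work in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ and write $\iota(u)=(u,0,0)$. The second block is scratch space, and the last coordinate is a clock. Throughout, $B\subset\mathbb R^n$ is a compact convex set containing $0$, and $A=\iota(B)$.

We first show that gradient descent on a single convex function can compute any 1-Lipschitz map and then come to rest.

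**Proposition 3.** *Let $K\subset\mathbb R^n$ be bounded, let $\Psi:K\to B$ be 1-Lipschitz, and let $\alpha\in(0,1]$ and $\eta>0$. There are a convex $\alpha$-smooth function $F$ on $\mathbb R^{2n+1}$ and numbers $\ell,k_0$ such that $G=\mathrm{Id}-\nabla F$ has the following properties.*

1. *For all $u\in K$ and $k\ge k_0$, we have $\|G^k(u,0,\ell)-\iota(\Psi u)\|\le\eta$.*
2. *$G$ fixes every point of $A$, and $\operatorname{dist}(G\theta,A)\le q\operatorname{dist}(\theta,A)$ for all $\theta$, where $q=\sqrt{1-\alpha/8}$.*
3. *For $z\in[0,1]$, we have $\nabla F(0,0,z)=(0,0,\alpha z/2)$.*

The proof turns $(u,0)$ slowly into $(0,\Psi u)$. Goujon (2026) used this rotation to realize Lipschitz data by a chain of different proximal maps; see also Murari, Furuya, and Schönlieb (2026). We need one objective, an arbitrarily small stepsize, and global convergence to $A$.

We then let the gradient noise wind up the clock at rare random times. Let $U_1,U_2,\dots$ be i.i.d., bounded and centered in $\mathbb R^n$. Let $\Psi$ be a 1-Lipschitz map from $B+\operatorname{supp}U_1$ to $B$. For $u\in B$, define the *model chain*
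$$\mathsf X_0^u=u,\qquad\mathsf X_i^u=\Psi(\mathsf X_{i-1}^u+U_i).$$
We say that it *forgets in $M$ steps* if $\mathsf X^u_i$ has one fixed law $\nu$ for all $u\in B$ and $i\ge M$. In that case $R_0^2$ denotes the second moment of $\nu$.

**Proposition 4.** *Let $t,\kappa>0$ and $J\in\mathbb N$. There are an additive instance in dimension $2n+1$ with $\|\theta^\star\|\le\kappa$, an integer $T>t$, and a map $\mathsf u:\mathbb R^{2n+1}\to B$ with $\mathsf u(\iota u)=u$ for $u\in B$, such that the following hold.*

*(a) The gradient noise can be realized jointly with $(U_i)$ and with counts $0=N_0\le\dots\le N_J$ so that*
$$\big\|\theta_{jT}^x-\iota\big(\mathsf X^{\mathsf u(x)}_{N_j}\big)\big\|_{L^2}\le\kappa(1+\|x\|)\qquad\text{for all }x\text{ and }1\le j\le J.$$
*The counts are independent of $(U_i)$ and have i.i.d. $\operatorname{Binomial}(T,t/T)$ increments.*

*(b) Let $\epsilon\in(0,1)$. Suppose the model chain forgets in $M$ steps, $R_0>0$, and*
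$$\max\Big\{\kappa,\ \frac{\kappa}{R_0},\ \frac{\operatorname{diam}B}{R_0}\,\mathbb P(N_1<M)^{1/2}\Big\}\le\frac\epsilon{1000}.$$
*Then $T_{\rm mix}(\epsilon)\le T$ and $|R/R_0-1|\le0.01$.*

Both propositions are proved in Appendix A.

### 4.2 Main Results

**Theorem 4 (Slow coupling).** *Let $\epsilon\in(0,1)$ and $J\in\mathbb N$.*

*(a) For every $\sigma\in(0,1]$, there are an additive instance, an integer $T\ge T_{\rm mix}(\epsilon)$, and points $x\ne y$ with $w(x,y)\le\frac32R$ and $0.98\,\sigma R^2\le\|D_0\|^2\le1.03\,\sigma R^2$, such that with probability at least $1-\epsilon$,*
$$\frac{\|D_{jT}\|^2}{\|D_0\|^2}\ge\frac2{\sigma j+3}\qquad\text{for all }1\le j\le J.$$

*(b) In dimension three, there are an additive instance, an integer $T\ge T_{\rm mix}(\epsilon)$, and points $x\ne y$ such that $\|D_{JT}\|\ge(1-\epsilon)\|D_0\|$ with probability at least $1-\epsilon$.*

*Proof.* For (a), we build a model chain that winds every coordinate around a circle with a random phase. This erases the starting point from the law but barely shortens distances. The layers resemble random Fourier features (Rahimi and Recht 2007). Decay at rate $1/j$ is also familiar from deep random networks at criticality (Hayou, Doucet, and Rousseau 2019).

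*Step 1: one layer.* Put $n_0=1$ and $n_{i+1}=4^{n_i}$. Define $C_i:\mathbb R^{n_i}\to\mathbb R^{2n_i}$ and the linear isometry $S_i:\mathbb R^{2n_i}\to\mathbb R^{n_{i+1}}$ by
$$C_i(v)=n_i^{-1/2}\big(\cos(\sqrt{n_i}\,v_l),\ \sin(\sqrt{n_i}\,v_l)\big)_{l\le n_i},\qquad S_i(v)=n_{i+1}^{-1/2}\big(\langle\chi,v\rangle\big)_{\chi\in\{\pm1\}^{2n_i}}.$$
The map $\Gamma_i=S_i\circ C_i$ is 1-Lipschitz and takes values in the unit sphere. Let $V_i$ be uniform on the cube $[-\pi/\sqrt{n_i},\pi/\sqrt{n_i}]^{n_i}$. By periodicity, the law of $\Gamma_i(v+V_i)$ does not depend on $v$.

Call $\Delta\in\mathbb R^n$ *spread* if $n\sum_l\Delta_l^4\le3\|\Delta\|^4$. Every vector in the range of $S_i$ is spread, because $\mathbb E\langle\chi,v\rangle^4\le3\|v\|^4$ for uniform signs $\chi$. In particular, $\Gamma_iv-\Gamma_iv'$ is always spread. If $\Delta=v-v'$ is spread, the inequality $2(1-\cos a)\ge a^2-a^4/12$ gives
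$$\|\Gamma_iv-\Gamma_iv'\|^2=\frac2{n_i}\sum_l\big(1-\cos(\sqrt{n_i}\,\Delta_l)\big)\ge\|\Delta\|^2-\tfrac14\|\Delta\|^4.$$

Pass a pair with spread difference and squared distance $\sigma_0=\sigma$ through successive layers, with common translations. The squared distances satisfy $\sigma_m\le1$ and
$$\frac1{\sigma_{m+1}}\le\frac1{\sigma_m}+\frac1{4-\sigma_m}\le\frac1{\sigma_m}+\frac13,\qquad\text{so}\qquad\sigma_m\ge\frac{3\sigma}{\sigma m+3}.\tag{8}$$

*Step 2: the model chain.* Let $I=40J$. A *column* is a tuple $v=(v_0,\dots,v_I)$ with entries $v_i\in\mathbb R^{n_i}$. Put
$$\Gamma(v)=(0,\Gamma_0v_0,\dots,\Gamma_{I-1}v_{I-1}).$$
A state is a queue of $M$ columns, and
$$\Psi(v^1,\dots,v^M)=(v^2,\dots,v^M,\Gamma v^1).$$
The noise equals $(V_0,\dots,V_{I-1},0)$ in the first column, with independent entries, and vanishes in the other columns. The set $B$ is the product of the unit balls of all entries.

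The map $\Psi$ is 1-Lipschitz and sends $B+\operatorname{supp}U_1$ into $B$. Given the past, each appended column has a fixed law and squared norm $I$. So the chain forgets in $M$ steps, with $R_0^2=MI$ and $\operatorname{diam}B\le3R_0$.

Let $u$ be the state whose columns all have $v_i=\sqrt{\sigma/n_i}\,(1,\dots,1)$ for $i<I$ and $v_I=0$. These entries are spread, and $\|u\|^2=\sigma R_0^2$. After $N\le mM$ steps, each column has passed through $\Gamma$ at most $m$ times. At least $I-m$ of its nonzero initial entries have then not been discarded. By (8),
$$\frac{\|\mathsf X_N^u-\mathsf X_N^0\|^2}{\|u\|^2}\ge\frac{I-m}I\cdot\frac3{\sigma m+3}.\tag{9}$$

*Step 3: transfer to SGD.* Apply Proposition 4 with $t=1.1M$. By Chebyshev's inequality, each increment of $(N_j)$ lies outside $[M,1.2M]$ with probability at most $110/M$. If all increments lie inside, we may use (9) with $N=N_j$ and $m=\lceil1.2j\rceil\le2J$. Its right side is then at least
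$$0.95\cdot\frac3{1.2\sigma j+4}\ge\frac{2.1}{\sigma j+3}.$$

Choose $M$ so that $110J/M\le\epsilon/2$ and $3\sqrt{110/M}\le\epsilon/1000$. Take $x=\iota(u)$ and $y=0$, and then take $\kappa$ sufficiently small. Proposition 4(b) gives the claims about $T_{\rm mix}$, $w(x,y)$ and $\|D_0\|$. Proposition 4(a) and Markov's inequality transfer the last display to the SGD runs, with $2$ in place of $2.1$, outside a further event of probability at most $\epsilon/2$. This proves (a).

For (b), we use a variant of the random folding chain studied by Abrams et al. (2002). Let $B=[-1,1]$, let $\Psi$ be the triangle wave with period $4$, slopes $\pm1$ and range $B$, and let $U_i$ be uniform on $[-2,2]$. This chain forgets in one step, with $R_0^2=1/3$. Two points at distance $\Delta\le1$ keep that distance unless a turning point of $\Psi$ falls between their translates. This has probability $\Delta/2$ at each step. So the distance survives $N_J$ steps with probability at least $1-Jt\Delta/2$.

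Since $\mathbb P(N_1=0)\le e^{-t}$, we can choose $t\ge1$ so that the third condition in Proposition 4(b) holds. Take $\Delta=\epsilon/(Jt)$, $x=\iota(\Delta)$ and $y=0$, and finally take $\kappa$ small as before. ∎

**Corollary 1 (Worst-case delay).** *For $0<\beta\le1/16$ and $0<\epsilon\le\beta/64$,*
$$\frac1{2\beta}\le\sup\frac{T_{\rm cpl}(\sqrt\beta)}{T_{\rm mix}(\epsilon)}\le\frac{32}\beta .$$
*The supremum is over all instances, in all dimensions, that satisfy Assumptions 1–3 and have $T_{\rm mix}(\epsilon)<\infty$. The same bounds hold over additive instances alone.*

*Proof.* The upper bound follows from (6) and $T_{\rm sat}(\beta/64)\le T_{\rm mix}(\epsilon)$. For the lower bound, use Theorem 4(a) with $\sigma=1$ and $J=\lceil1/(2\beta)\rceil$. Then $J+3\le3/(4\beta)$, so
$$\mathbb E\|D_{JT}\|^2\ge\frac{0.8\,w(x,y)^2}{J+3}>\beta\,w(x,y)^2.$$
As $\mathbb E\|D_k\|^2$ is nonincreasing, $T_{\rm cpl}(\sqrt\beta)>JT$. ∎

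**Choosing the parameters.** Consider starting points within $O(R)$ of $\theta^\star$, with $\|D_0\|\le R$ and $\beta\le1/4$. Theorems 3 and 4(a) show that the worst-case alarm time is of order
$$\frac{R^2}{\beta\|D_0\|^2}\quad\text{mixing times},$$
where mixing is measured at the accuracy in Theorem 3 or at any finer one. A fixed threshold therefore gives a bounded delay, provided the two runs start a distance of order $R$ apart. The adaptive variant of Li and Xie shrinks $\beta$ geometrically, which enlarges this worst-case delay geometrically. Restarting the auxiliary run very near the primary one has the same effect.

## 5 Conclusion and Future Work

We have shown that error saturation, Wasserstein mixing and same-data coupling of convex SGD occur on one time scale. The comparison holds instance by instance and involves neither the dimension nor a condition number. The price of a threshold $\beta$ is $\Theta(1/\beta)$ mixing times in the worst case.

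Our results bound how late an alarm can be for each pair. The converse direction in (6) takes the worst case over pairs, and a particular pair can still merge early. This happens, for example, when $D_0$ lies along a stiff eigenvector of a quadratic. For this reason we do not claim an optimization rate for the full stepsize scheme. The instances in Theorem 4(a) have very large dimension. Theorem 4(b) shows that long delays already occur in dimension three, but the sharp dependence on $\beta$ in a fixed dimension remains open.

## A Proofs

### A.1 A Technical Lemma

The following is the smooth convex interpolation theorem (Taylor, Hendrickx, and Glineur 2017; Azagra and Mudarra 2017). We include a proof because we also need the last assertion.

**Lemma 2.** *Let $(\theta_i,g_i,F_i)$ be a bounded, possibly infinite, family of points, vectors and values such that for all $i,j$,*
$$F_j-F_i-\langle g_i,\theta_j-\theta_i\rangle-\tfrac1{2\alpha}\|g_j-g_i\|^2\ge0.\tag{10}$$
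*Put $Q_i(\theta)=F_i+\langle g_i,\theta-\theta_i\rangle+\frac\alpha2\|\theta-\theta_i\|^2$. There is a convex $\alpha$-smooth $F$ with $F(\theta_i)=F_i$ and $\nabla F(\theta_i)=g_i$ for all $i$. Moreover, $F\ge h$ for every finite convex function $h$ with $h\le\inf_iQ_i$.*

*Proof.* The convex conjugate of $Q_i$ is
$$Q_i^*(g)=\langle g,\theta_i\rangle-F_i+\tfrac1{2\alpha}\|g-g_i\|^2.$$
The function $H=\sup_iQ_i^*$ is finite and $(1/\alpha)$-strongly convex. So $F=H^*$ is convex and $\alpha$-smooth.

Condition (10) says that $Q_j^*(g_i)\le Q_i^*(g_i)$. Hence $H\ge Q_i^*$ with equality at $g_i$, and so $\theta_i=\nabla Q_i^*(g_i)\in\partial H(g_i)$. This gives $\nabla F(\theta_i)=g_i$ and $F(\theta_i)=\langle g_i,\theta_i\rangle-H(g_i)=F_i$. Finally, if $h\le Q_i$ for all $i$, then $h^*\ge H$, and therefore $h=h^{**}\le F$. ∎

### A.2 Proof of Proposition 2

Define $c_i$ and $g$ as in the proof of Theorem 1, and put $c_*=2g+32\lambda r^2$. Suppose that $c'=c_{i+1}>c_*$ for some $i<j$. Lemma 1 applies with $c=(1+\lambda)c_i$. It gives $c'\le r^2+g\le r^2+c'/2$, so $0<c'\le2r^2$. It also gives
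$$\sqrt{(1+\lambda)c_i-c'}\ge r-\sqrt{r^2-(c'-g)}\ge\frac{c'-g}{2r}\ge\frac{c'}{4r}.$$
Since $c'^2/(32r^2)\ge\lambda c'$ and $\lambda\le1$, it follows that $c_i\ge c'+c'^2/(64r^2)$. Hence $c_i>c_*$ as well, and
$$\frac1{c_{i+1}}-\frac1{c_i}\ge\frac1{64r^2+c'}\ge\frac1{66r^2}.$$
If $c_j>c_*$, backward induction gives this for all $i<j$, so $c_j\le66r^2/j$. Thus $c_j\le\max\{c_*,66r^2/j\}$, and we multiply by $4$. ∎

### A.3 Proof of Proposition 3

*Step 1: a slow rotation in the plane.* Fix $\eta'>0$. We construct points $(a_k,b_k)_{0\le k\le N}$ that start at $(1,0)$ and end within $\eta'$ of $(0,1)$. Their decrements $(p_k,p_k')=(a_k-a_{k+1},\,b_k-b_{k+1})$ will satisfy
$$a_kp_k-p_k^2/\alpha=-\big(b_kp_k'-p_k'^2/\alpha\big)\ge0.\tag{11}$$

Let $0\le\psi\le\phi\le\pi/2$. Move the point $(a,b)=\varrho(\cos\psi,\sin\psi)$ a fraction $\alpha$ of the way to its projection on the line of angle $\phi$. The decrement is
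$$(p,p')=\alpha\varrho\sin(\phi-\psi)\,(\sin\phi,-\cos\phi).$$
It satisfies $p^2+p'^2=\alpha(ap+bp')$. Also $0\le p\le\alpha a$, because $\sin(\phi-\psi)\le\cos\psi$. So (11) holds for this move.

The new point has angle in $[\psi,\phi]$, so the move can be repeated, and the repetitions converge to the projection. Do this in turn for $\phi=i\pi/(2m)$, $i=1,\dots,m$. Exact projections would end at $(0,\cos^m(\pi/2m))$, which tends to $(0,1)$. A large $m$ and enough repetitions therefore give the required points.

*Step 2: the levels.* For $u\in K$ and $0\le k<N$, define vectors in $\mathbb R^{2n}$ by
$$
\begin{aligned}
h_k(u)&=(a_ku,\ b_k\Psi u),& g_k(u)&=(p_ku,\ p_k'\Psi u),\\
h_{N+k}(u)&=(b_k\Psi u,\ a_k\Psi u),& g_{N+k}(u)&=(p_k'\Psi u,\ p_k\Psi u).
\end{aligned}
$$
Put $h_{2N}(u)=(\Psi u,0)$, and $\varphi_k(u)=\frac12\langle h_k(u),g_k(u)\rangle$ for $k<2N$. Then $h_k-g_k=h_{k+1}$, except at $k=N-1$ and $k=2N-1$. At those two levels the error is at most $C\eta'$, where $C$ bounds the norms on $K\cup B$.

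For fixed $k<N$, consider the triples $(h_k(u),g_k(u),\varphi_k(u))$. For two of them, indexed by $u$ and $u'$, the left side of (10) equals
$$\tfrac12\big(a_kp_k-p_k^2/\alpha\big)\|u-u'\|^2+\tfrac12\big(b_kp_k'-p_k'^2/\alpha\big)\|\Psi u-\Psi u'\|^2.$$
This is nonnegative by (11), since $\Psi$ is 1-Lipschitz. At level $N+k$, both norms equal $\|\Psi u-\Psi u'\|$, and the expression vanishes.

*Step 3: the clock.* Put $z_k=\ell(1-\alpha/2)^k$. We prescribe two kinds of triples in $\mathbb R^{2n+1}$.

- *Active triples*, for $u\in K$ and $k<2N$: the point $(h_k(u),z_k)$, with gradient $(g_k(u),\alpha z_k/2)$ and value $\varphi_k(u)+\alpha z_k^2/4$.
- *Resting triples*, for $v\in B$ and $0\le z\le z_{2N}$: the point $(v,0,z)$, with gradient $(0,0,\alpha z/2)$ and value $\alpha z^2/4$.

For two triples with clock values $z$ and $z'$, the left side of (10) is $\frac\alpha8(z-z')^2$ plus a term from the first $2n$ coordinates. That term is nonnegative within an active level, by Step 2. It is zero for two resting triples. In all other cases it is bounded below independently of $\ell$, while $|z-z'|\ge z_{2N-1}-z_{2N}$, which is a positive multiple of $\ell$. So (10) holds for large $\ell$.

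Let $F$ be given by Lemma 2. Property 3 holds once $\ell$ is so large that $z_{2N}\ge1$.

*Step 4: property 1.* The map $G$ is nonexpansive, and it sends $(h_k(u),z_k)$ to $(h_k(u)-g_k(u),z_{k+1})$. So $G^{2N}(u,0,\ell)$ is within $2C\eta'$ of $(\Psi u,0,z_{2N})$. On resting points, $G$ only multiplies the clock by $1-\alpha/2$. Therefore
$$\|G^k(u,0,\ell)-\iota(\Psi u)\|\le2C\eta'+z_k\qquad(k\ge2N).$$
We choose $\eta'$ at the outset with $2C\eta'\le\eta/2$, and we choose $k_0\ge 2N$ last, with $z_{k_0}\le\eta/2$.

*Step 5: property 2.* Write $\theta=(v,z)$ with $v\in\mathbb R^{2n}$. For a triple with clock value $z'$, the quadratic $Q_i(\theta)$ of Lemma 2 splits into a part depending on $z$ and a part depending on $v$. The first part is
$$\tfrac\alpha4z^2+\tfrac\alpha4(z-z')^2\ge\tfrac\alpha8z^2+\tfrac\alpha{12}z'^2.$$
For a resting triple, the second part is at least $\frac\alpha2\operatorname{dist}(v,B\times\{0\})^2$. For an active triple, it is at least $\frac\alpha8\|v\|^2-C'$, with $C'$ independent of $\ell$. Take $\ell$ so large that $\frac\alpha{12}z_{2N}^2\ge C'$.

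Since $0\in A$, every $Q_i$ then dominates the convex function $\frac\alpha8\operatorname{dist}(\cdot,A)^2$. By Lemma 2, so does $F$.

Both $F$ and $\nabla F$ vanish on $A$, so $G$ fixes $A$ pointwise. Let $a$ be the projection of $\theta$ on $A$. Co-coercivity and convexity give
$$\|G\theta-a\|^2\le\|\theta-a\|^2-\langle\nabla F(\theta),\theta-a\rangle\le\|\theta-a\|^2-F(\theta)\le(1-\alpha/8)\|\theta-a\|^2.\qquad∎$$

### A.4 Proof of Proposition 4

*The instance.* Apply Proposition 3 with
$$K=B+\operatorname{supp}U_1,\qquad\alpha=\frac{\gamma L}2,\qquad\eta=\frac\kappa{2(1+Jt)}.$$
The objects $F,\ell,k_0,q$ are now fixed, and we let $T\to\infty$.

Declare each $k\ge0$ a *kick time* with probability $t/T$, independently of the other times and of $(U_i)$. At the $i$th kick time put $\zeta_k=(U_i,0,\ell)$. At all other times put $\zeta_k=0$. The $\zeta_k$ are i.i.d., and $\|\zeta_k\|\le C$ for a constant $C$ independent of $T$. Let $N_j$ count the kick times in $[0,jT)$. Define
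$$\gamma f(\theta)=F(\theta)+\tfrac12T^{-3}\|\theta\|^2-\langle\mathbb E\zeta_0,\theta\rangle,\qquad\gamma\xi_k=\mathbb E\zeta_0-\zeta_k.$$
For large $T$ this is an additive instance, and (1) reads
$$\theta_{k+1}=G\theta_k-T^{-3}\theta_k+\zeta_k.$$
Since $\mathbb E\zeta_0=(0,0,t\ell/T)$, property 3 shows that for large $T$,
$$\theta^\star=\Big(0,\ 0,\ \frac{t\ell/T}{\alpha/2+T^{-3}}\Big).$$
This tends to $0$.

*Part (a).* Let $\bar\theta_0=x$ and $\bar\theta_{k+1}=G\bar\theta_k+\zeta_k$. The maps $G$ and $G-T^{-3}\mathrm{Id}$ are nonexpansive and fix $0$. So $\|\theta_k^x\|\le\|x\|+Ck$, and for $k\le JT$,
$$\|\theta_k^x-\bar\theta_k\|\le T^{-3}k(\|x\|+Ck)=o(1)(1+\|x\|).$$
Here and below, $o(1)$ is uniform in $x$.

Let $s=\lceil\sqrt T\rceil$, which exceeds $k_0$ for large $T$. Define $\mathsf u(x)$ by letting $\iota(\mathsf u(x))$ be the projection of $G^sx$ on $A$. By property 2, $\|G^sx-\iota(\mathsf u(x))\|\le q^s\|x\|$, and $\mathsf u(\iota u)=u$ for $u\in B$. Write $\mathsf X_i=\mathsf X_i^{\mathsf u(x)}$.

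Let $E$ be the event that every kick time in $[0,JT)$ is more than $s$ away from the other kick times in this interval and from all multiples of $T$. A union bound gives
$$\mathbb P(E^c)\le JTs\,(t/T)^2+(J+1)(2s+1)\,t/T=o(1).$$

Suppose that $k$ is the $i$th kick time and $\bar\theta_k$ is within $\Delta$ of $\iota(\mathsf X_{i-1})$. Then $\bar\theta_{k+1}$ is within $\Delta$ of $(\mathsf X_{i-1}+U_i,0,\ell)$. By property 1, after at least $s$ further steps without a kick, the run is within $\Delta+\eta$ of $\iota(\mathsf X_i)$. By induction, on $E$,
$$\|\bar\theta_{jT}-\iota(\mathsf X_{N_j})\|\le q^s\|x\|+\eta N_j.$$

On every outcome, property 2 gives $\operatorname{dist}(\bar\theta_{jT},A)\le q^T\|x\|+CN_j$. Hence the same distance is always at most $q^T\|x\|+CN_j+\operatorname{diam}B$. The fourth moment of $N_J$ is bounded uniformly in $T$. By the Cauchy–Schwarz inequality, $E^c$ therefore contributes $o(1)(1+\|x\|)$ in $L^2$.

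Finally, $\|N_J\|_{L^2}\le1+Jt$. The total error is thus at most $\kappa/2+o(1)(1+\|x\|)$, and (a) holds for large $T$.

*Part (b).* Put $\delta=\epsilon/1000$, and let $\hat\nu$ be the image of $\nu$ under $\iota$. Conditionally on $N_1\ge M$, the state $\mathsf X_{N_1}$ has law $\nu$. Together with (a), this gives
$$W_2\big(P^T_\gamma(x,\cdot),\hat\nu\big)\le\kappa(1+\|x\|)+\operatorname{diam}(B)\,\mathbb P(N_1<M)^{1/2}\le2\delta R_0+\delta\|x\|.$$

Put $W=W_2(\pi_\gamma,\hat\nu)$. Average over $x\sim\pi_\gamma$, using stationarity, the convexity of $W_2^2$ and Minkowski's inequality. We obtain $W\le2\delta R_0+\delta(R_0+W)$, so $W\le4\delta R_0$. It follows that
$$|R-R_0|\le W+\|\theta^\star\|\le5\delta R_0,$$
and that for every $x$,
$$W_2\big(P^T_\gamma(x,\cdot),\pi_\gamma\big)\le7\delta R_0+\delta\|x-\theta^\star\|\le9\delta\,w(x)\le\epsilon\,w(x).\qquad∎$$
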